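# Certified Virtual Double Oracle: $O(\sqrt{k}/T)$ Exploitability at Quadratic Cost per Round

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online Double Oracle (ODO) and Virtual Double Oracle (VDO) solve zero-sum games by growing populations of best responses. With populations of size $k$, a round uses one oracle call per player, $O(k^2)$ other operations and $O(k)$ memory. ODO has exploitability $O(\sqrt{k\ln k/T})$ after $T$ rounds. Wang, Aristi Reina and Papadaki stated the bound $O(\sqrt{\ln k/T})$ for VDO, and later replaced it by a conditional bound of $O(\sqrt{k/T})$.

We give **Certified Virtual Double Oracle (CVDO)**, whose full-game exploitability is at most $6\sqrt{k}/T$ whenever $T\ge 4k$. A round uses one oracle call per player, $O(k^2)$ expected operations and $O(k)$ memory. The exploitability bound holds on every run, since randomness affects only the running time. If one player's $m$ strategies are listed in advance, a variant achieves $O(\ln(km)/T)$.

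A delay is unavoidable: no population method can guarantee exploitability below 1 within $2k-3$ rounds. The bound first stated for VDO therefore fails in general, while CVDO improves on it from round $(2+o(1))k$ onwards.

## KEYWORDS

Nash equilibrium, double oracle, variance reduction, multiplicative weights, zero-sum games

## 1 INTRODUCTION

Many zero-sum games are too large to write down but admit a best-response oracle. **Double Oracle (DO)** [10] exploits this by solving a restricted game, adding best responses to its solution, and repeating. Every discovery costs another equilibrium computation. **Online Double Oracle (ODO)** [4] makes rounds cheap: each performs one multiplicative update, which takes a pass over the restricted payoff matrix and linear memory.

How quickly can exploitability fall with rounds of this cost? Wang, Aristi Reina and Papadaki [16] proposed **Virtual Double Oracle (VDO)**, in which a new strategy receives the weight it would have earned against past play. Their Theorem 17 asserts that

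$$\mathrm{Exploit}(\bar\pi_1^T,\bar\pi_2^T)\le 2\sqrt{2\ln k/T}. \tag{1}$$

The proof bounds the regret of a learner that can use undiscovered strategies, and this bound does not transfer to actual play. Their subsequent paper [17] proves $O(\sqrt{k/T})$ instead. That result covers deviations within the discovered populations and assumes a bound on the weights of newcomers.

We show that (1) can be surpassed on essentially the whole range of $T$ in which it is attainable. Our contributions are as follows. Here $k_1,k_2$ are the population sizes and $k=\max(k_1,k_2)$.

- *The CVDO algorithm.* It combines virtual weights with learning rates of order $\sqrt k$, and discards any step that leads to a discovery (Section 4).
- *Certified steps.* A variance-reduced inner loop finds a step that satisfies the required potential inequality exactly, with no logarithmic overhead in expected time (Theorem 3). A guarantee in expectation would not suffice for our analysis.
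- *Exploitability bounds.* We obtain $O(\sqrt k/T)$ in general, and $O(\ln(k_1m)/T)$ when only one population grows (Theorem 4).
- *Limits.* A delay of about $2k$ rounds is necessary. Moreover, the uniform average of play has worst-case exploitability $\Omega(k/T)$ for every population method (Proposition 7). Our rate is thus a factor $\sqrt k$ below anything obtainable by dividing the players' regrets by $T$.

| Method | Exploitability for $T\ge4k$ | Operations per round |
|---|---|---|
| ODO [4] | $O(\sqrt{k\ln k/T})$ | $O(k_1k_2)$ |
| VDO [17], conditional | $O(\sqrt{k/T})$ | $O(k_1k_2)$ |
| Theorem 4(a) | $6\sqrt k/T$ | $O(k^2)$ expected |
| Theorem 4(b) | $O(\sqrt k\ln(2k)/T)$ | $O(k_1k_2)$ expected |
| Theorem 4(c), all $m\ge k_1$ columns listed | $O(\ln m/T)$ | $O(k_1m)$ expected |

Sections 2 and 3 give background and earlier work. Sections 4 and 5 present the algorithm and its guarantees, and Section 6 reduces the number of oracle calls. The longer proofs are in the appendices.

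## 2 BACKGROUND

### 2.1 Two-Player Zero-Sum Games

The players have finite strategy sets $S_1,S_2$, of sizes $n,m$, and a payoff matrix $A\in[-1,1]^{n\times m}$. Their utilities are $u_1(\pi_1,\pi_2)=\pi_1^\top A\pi_2$ and $u_2(\pi_2,\pi_1)=-\pi_1^\top A\pi_2$. We identify pure strategies with basis vectors and use the same formulas for unnormalised vectors. The exploitability of a profile $\pi$ is

$$\mathrm{Exploit}(\pi)=\max_{s\in S_1}u_1(s,\pi_2)+\max_{s\in S_2}u_2(s,\pi_1).$$

The oracle $\mathrm{BR}_i(\pi_{-i})$ returns a maximiser of $u_i(\cdot,\pi_{-i})$ over $S_i$. Ties may be broken adversarially.

### 2.2 Population Methods

**Definition 1 (Population method).** A population method starts from given nonempty sets $\Pi_i\subseteq S_i$. In each round it simultaneously submits one mixture over each population, receives a best response to each, and may add these responses to the populations. Everything it plays or outputs is supported on the current populations.

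Write $k_i=|\Pi_i|$, $k=\max(k_1,k_2)$ and $K=k_1+k_2$. In a bound at time $T$, these are the sizes after round $T$. In the cost of a round, they are the current sizes.

We use exact real arithmetic. A payoff lookup, an arithmetic operation (including $\exp$ and $\ln$) and a uniform random draw each cost one operation. A number or a strategy name occupies one word. Oracle calls are counted separately.

### 2.3 Virtual Double Oracle (VDO)

Let $X_{-i}$ be the sum of the opponent's past mixtures. VDO plays the *virtual weights*

$$p_i(s)\propto\exp\big(\eta_iU_i(s)\big)\quad(s\in\Pi_i),\qquad U_i(s):=u_i(s,X_{-i}). \tag{2}$$

The score $U_i(s)$ is defined for every $s\in S_i$ and can be computed when $s$ is discovered. A round of VDO evaluates each population member against a mixture of full support, which takes $\Theta(k_1k_2)$ operations.

As in [17], we consider a centralised solver with exact payoffs and access to both players' mixtures.

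## 3 RELATED WORK

*DO family.* Virtual weights come from [16], and the accounting of insertions through a log-sum-exp potential appears in [17]. Tang et al. [14, 15] study oracle frequency, warm starts and stochastic regret minimisers in extensive-form games. Guarantees that depend on the number of distinct leaders go back to Gofer et al. [5] and Hazan and Koren [7].

*Variance reduction.* Sampling methods for matrix games begin with Grigoriadis and Khachiyan [6]. The closest technical work is that of Carmon, Jin, Sidford and Tian [3], who implement Nemirovski's prox-method [11] by sampling from the difference between an iterate and a reference point; see also [1]. We use their estimator and their relaxed proximal condition. They establish the condition in expectation, whereas we need it for the step actually taken.

*Restarting a fast solver.* A natural baseline reruns the solver of [3] after each of $D$ discoveries, at cost $\tilde O(k_1k_2+\sqrt{k_1k_2K}/\varepsilon)$ each time. Spread over rounds of cost $k_1k_2$, this gives exploitability $\tilde O\big(D/(T\sqrt{\min(k_1,k_2)})\big)$ after an initial delay. For populations of comparable size, this is within logarithmic factors of Theorem 4(a). Removing those factors is what allows us to beat (1) at $T=\Theta(k)$. Parts (b) and (c) improve on the baseline polynomially. Up to logarithms, the gains are $\sqrt{k/\min(k_1,k_2)}$ and, for $k_1\le m$, $\sqrt{k_1}$.

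*Solvers with more memory.* Linear programs can be solved in matrix multiplication time [19], whose exponent is at most $9/4$ [13]. DO with such a solver reaches high accuracy for the cost of $k^{5/4+o(1)}$ of our rounds. It is asymptotically preferable for longer runs if quadratic memory is available. Our results keep the linear memory of ODO and VDO.

*Other ingredients.* Discarding a step while keeping what it revealed is the null step of bundle methods, and a related device is used for matrix games in [8]. Playing a running average follows Cai et al. [2]. Our lower bound adapts the bigger-number games of Zhang and Sandholm [18], for which Li and Huang [9, Proposition 3.9] prove a linear round bound for every meta-solver.

## 4 CERTIFIED VIRTUAL DOUBLE ORACLE

### 4.1 Certified Steps

The analysis tracks the potential

$$\Phi=\sum_{i=1}^2\frac1{\eta_i}\ln\sum_{s\in\Pi_i}\exp\big(\eta_iU_i(s)\big).$$

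Let $\mathcal Z=\Delta(\Pi_1)\times\Delta(\Pi_2)$. Adding a profile $z\in\mathcal Z$ to $(X_1,X_2)$ changes $\Phi$ by exactly

$$G(z)=\sum_{i=1}^2\frac1{\eta_i}\ln\sum_{s\in\Pi_i}p_i(s)\exp\big(\eta_iu_i(s,z_{-i})\big). \tag{3}$$

We call $z$ *certified* if $G(z)\le0$. This can be checked in $O(k_1k_2)$ operations.

A newcomer that scores no more than the best incumbent raises $\Phi$ by at most $(\ln2)/\eta_i$. Large rates therefore make discoveries cheap, but they also make certified steps harder to find.

To find one we use the following estimator from [3]. Given $z\in\mathcal Z$ and a player $i$, put $\delta=z_{-i}-p_{-i}$. If $\delta=0$, set $d_i=0$. Otherwise draw $s'$ with probability $|\delta(s')|/\|\delta\|_1$ and set

$$d_i(s)=\|\delta\|_1\,\mathrm{sign}(\delta(s'))\,u_i(s,s')\qquad(s\in\Pi_i). \tag{4}$$

Drawing $d=(d_1,d_2)$ takes $O(K)$ operations.

**Algorithm 1** Step$(p,\eta_1,\eta_2)$

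1. Set $z\leftarrow p$, $N\leftarrow\lceil\eta_1\eta_2\rceil$, and $g_i(s)\leftarrow u_i(s,p_{-i})$ for $s\in\Pi_i$.
2. **Check:** if $G(z)\le0$, return $z$.
3. **Trial:** set $v^0=0$. For $r=1,\dots,N$:
   - define $z^r\in\mathcal Z$ by $z_i^r(s)\propto p_i(s)\exp\!\Big(\frac{3\eta_i}{N+r}\big(v_i^{r-1}(s)+g_i(s)\big)\Big)$;
   - draw $d^r$ from (4) at $z^r$, and set $v^r=v^{r-1}+g+d^r$.
4. Set $z\leftarrow\frac1N\sum_{r=1}^Nz^r$, then $N\leftarrow2N$, and go to line 2.

### 4.2 Discarding Steps on Discovery

A strategy discovered after a step may lead the incumbents by a constant, which would cost far more than $(\ln2)/\eta_i$. CVDO therefore withdraws the step and inserts the strategy at the preceding state.

**Algorithm 2** Certified Virtual Double Oracle (CVDO)

**Require:** initial populations and positive rate schedules $\eta_i(k_1,k_2)$.

Set $X_1=X_2=0$ and $\tau=0$. In each round $t=1,2,\dots$:

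1. **Weights:** compute the current rates and the distributions $p$ in (2).
2. **Step:** $z\leftarrow\text{Step}(p,\eta_1,\eta_2)$.
3. **Play:** $\pi_i^t\leftarrow(X_i+z_i)/(\tau+1)$ for both players.
4. **BR:** $\beta_i\leftarrow\mathrm{BR}_i(\pi^t_{-i})$ for both players.
5. If $\beta_1\in\Pi_1$ and $\beta_2\in\Pi_2$, **commit:** $X\leftarrow X+z$ and $\tau\leftarrow\tau+1$.
6. Otherwise **discard:** $\Pi_i\leftarrow\Pi_i\cup\{\beta_i\}$ for both players, leaving $X$ and $\tau$ unchanged.

Once $\tau\ge1$, the output after round $T$ is $\hat\pi^T=X/\tau$. This is the profile played in the most recent committed round.

**Lemma 2 (Populations contain a leader).** *Initially and after every round, $\max_{s\in S_i}U_i(s)=\max_{s\in\Pi_i}U_i(s)$ for both players.*

*Proof.* Initially $U_i=0$. After a committed round, $U_i=\tau\,u_i(\cdot,\pi^t_{-i})$, which is maximised by $\beta_i\in\Pi_i$. A discarded round leaves $U_i$ unchanged and can only enlarge $\Pi_i$. □

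## 5 THEORETICAL RESULTS

### 5.1 The Cost of Certification

Whether a step is discarded depends on the step itself. An inequality $\mathbb E\,G(z)\le0$ need not survive this selection, because the discarded steps could be exactly those with $G(z)<0$. We therefore certify every step.

**Theorem 3 (Certified steps).** *Let $p$ have full support, let $\eta_1,\eta_2>0$, and suppose $G(p)>0$. The average $\bar z$ of a trial of length $N$ satisfies*

$$\Pr[G(\bar z)>0]\le 2^{25}\,\eta_1\eta_2/N.$$

*Consequently, for every $p$ of full support, Algorithm 1 almost surely returns a certified step. It uses $O(K)$ memory and $O\big(k_1k_2+(1+\eta_1\eta_2)K\big)$ expected operations.*

The proof (Appendix A) measures the sampling noise relative to the movement of the iterates. After normalisation the noise is controlled by a single martingale with bounded increments. The argument works at every scale at once, so no accuracy parameter or logarithm appears. We have not optimised the constant, which affects only the running time.

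### 5.2 Global Exploitability Bound

**Theorem 4 (Main theorem).** *The following bounds hold on every run of CVDO, for every $T$ at which the denominator is positive. Each round uses one oracle call per player and $O(K)$ memory. Expected costs are conditional on all earlier rounds.*

*(a) Start from singletons and take $\eta_i=\sqrt{k_i}$. A round costs $O(k^2)$ expected operations, and*

$$\mathrm{Exploit}(\hat\pi^T)\le\frac{2\ln2\,\big(\sqrt{k_1}+\sqrt{k_2}-2\big)}{T-k_1-k_2+2}.$$

*In particular, $\mathrm{Exploit}(\hat\pi^T)\le6\sqrt k/T$ whenever $T\ge4k$.*

*(b) Start from singletons and take $\eta_i=k_i/\sqrt K$. A round costs $O(k_1k_2)$ expected operations, however unequal the populations are, and*

$$\mathrm{Exploit}(\hat\pi^T)\le\frac{2\sqrt K\ln K}{T-K+2}.$$

*(c) Start from a singleton $\Pi_1$ and $\Pi_2=S_2$, and take $\eta_1=k_1$, $\eta_2=1$. A round costs $O(k_1(k_1+m))$ expected operations, and*

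$$\mathrm{Exploit}(\hat\pi^T)\le\frac{\ln(k_1m)}{T-k_1+1}.$$

None of these schedules needs the horizon or the final population sizes.

The proof (Appendix B) has three steps: **(1)** Lemma 2 gives $\tau\,\mathrm{Exploit}(\hat\pi^T)\le\Phi$; **(2)** only discarded rounds can raise $\Phi$; **(3)** their contributions are summed for each schedule.

The guarantee extends to the profile played in every round.

**Corollary 5 (Actual play).** *Under schedule (a), $\mathrm{Exploit}(\pi^T)\le(6\sqrt k+4)/T$ whenever $T\ge4k$. For every $T$, each player's regret against all of $S_i$ is at most $4k+3\sqrt k\,(1+\ln T)$.*

*Proof.* Appendix B shows that $\sum_i\max_{S_i}U_i\le\Phi\le3\sqrt k$ throughout the run. Let $\tau$ be the counter at the start of round $T$. Payoffs are at most 1, so $(\tau+1)\mathrm{Exploit}(\pi^T)\le3\sqrt k+2$. Also $\tau+1\ge T-K+2\ge T/2$. This proves the first claim.

Each player's regret is at most $\sum_t\mathrm{Exploit}(\pi^t)$. There are fewer than $2k$ discarded rounds, and each contributes at most 2. The $j$th committed round contributes at most $3\sqrt k/j$. □

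**Remark 6 (Comparison with (1)).** Let $k\ge3$ and $T_0=2k(1+1/\sqrt{\ln k})$, so that $T_0\le4k$. The bound in (a) is less than $4\ln2\,\sqrt k/(T-2k)$. At $T_0$ this expression equals $2\ln2\sqrt{\ln k/k}$, which is below $2\sqrt{2\ln k/T_0}$. Since $\sqrt T/(T-2k)$ is decreasing, (a) is stronger than (1) for all $T\ge T_0$. For $T\ge4k$ it is stronger by a factor $\Omega(\sqrt{T\ln k/k})$.

### 5.3 Limits of Population Methods

Theorem 4 has an initial delay and does not output the uniform average of play. Both features are necessary.

**Proposition 7 (Lower bounds).** *For each $k\ge2$ there is a $k\times k$ game, with initial singletons, on which every population method satisfies the following under any tie-breaking.*

*(i) Its output after $T\le2k-3$ rounds has exploitability at least 1.*

*(ii) For $T\ge2k-2$, the uniform average of its first $T$ plays has exploitability at least $(2k-2)/T$.*

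The proof is in Appendix C. For $k\ge16$ and $T=2k-3$, the right side of (1) is less than 1. Hence (1) cannot hold for all $T$, for VDO or any other population method. Together with Remark 6, this places the point from which (1) can be guaranteed at $T=(2+o(1))k$.

## 6 BEST-RESPONSE FREQUENCY

Oracle frequency is a separate design choice [14, 16]. Given a target $\varepsilon>0$, modify schedule (a) as follows. In each round take $\lceil1/(\varepsilon\sqrt K)\rceil$ consecutive certified steps on a copy of $(X,\tau)$, recomputing (2) after each. Query the oracles at the resulting average, then commit or discard the entire batch by the rule of Algorithm 2. Stop when the number of committed rounds reaches $2K$.

**Proposition 8 (Few oracle calls).** *This variant returns a profile of exploitability at most $\varepsilon$ after fewer than $6k$ oracle calls per player. A round uses $O(k)$ memory and $O(k^2+k^{3/2}/\varepsilon)$ expected operations.*

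*Proof.* Lemma 2 still holds, and a committed batch cannot raise $\Phi$. Appendix B therefore gives $\Phi\le2\ln2\sqrt{2K}<2\sqrt K$. At termination, each of the $2K$ committed batches has at least $1/(\varepsilon\sqrt K)$ steps. Thus $\tau\ge2\sqrt K/\varepsilon$, and the exploitability is at most $\Phi/\tau\le\varepsilon$. At most $K-2$ rounds are discarded, so there are fewer than $3K\le6k$ rounds. The cost follows from Theorem 3. □

For $\varepsilon<1$, Proposition 7(i) shows that this number of oracle calls is optimal up to a constant factor.

## 7 CONCLUSION

With certified steps, virtual weights give exploitability $O(\sqrt k/T)$ at quadratic expected cost per round and linear memory. When only one population grows, the numerator becomes logarithmic.

These results concern self-play with exact payoffs and exact best responses, and we have not evaluated the method experimentally. We have shown that the initial delay is asymptotically optimal, but not that the factor $\sqrt k$ is.

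*Future work* includes approximate oracles, and deciding whether $\mathrm{polylog}(k)/T$ is possible at the same cost when both populations grow.

## A PROOF OF THEOREM 3

**Notation.** On $\mathbb R^{\Pi_1}\times\mathbb R^{\Pi_2}$ define the linear map $M$ by $(Mz)_i(s)=u_i(s,z_{-i})$. Then $g=Mp$. Since the game is zero-sum,

$$\langle w,Mz\rangle=-\langle z,Mw\rangle,\qquad\langle z,Mz\rangle=0.$$

Use the pair of dual norms

$$\|z\|^2=\sum_i\|z_i\|_1^2/\eta_i,\qquad\|v\|_*^2=\sum_i\eta_i\|v_i\|_\infty^2.$$

With $L=\sqrt{\eta_1\eta_2}$ we have $\|Mz\|_*\le L\|z\|$.

For $z\in\mathcal Z$ let $R(z)=\sum_i\mathrm{KL}(z_i\|p_i)/\eta_i$. Pinsker's inequality gives $R(z)\ge\frac12\|z-p\|^2$. For $c>0$ let

$$\varphi_c(v)=\max_{w\in\mathcal Z}\{\langle w,v\rangle-cR(w)\}.$$

The maximiser $\sigma_c(v)$ has components proportional to $p_i(s)\exp(\eta_iv_i(s)/c)$. In particular $G(z)=\varphi_1(Mz)$. For all $w\in\mathcal Z$,

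$$\varphi_c(v)-\langle w,v\rangle+cR(w)=c\sum_i\frac{\mathrm{KL}(w_i\|\sigma_c(v)_i)}{\eta_i}\ge\frac c2\|w-\sigma_c(v)\|^2. \tag{5}$$

Using (5) in the maximum that defines $\varphi_c(v+d)$ gives

$$\varphi_c(v+d)\le\varphi_c(v)+\langle\sigma_c(v),d\rangle+\frac{\|d\|_*^2}{2c}. \tag{6}$$

Put $c_r=(N+r)/3$, so that $z^r=\sigma_{c_r}(v^{r-1}+g)$. Define the sampling error $e^r=d^r-M(z^r-p)$. By (4), it has mean zero given the earlier draws, and

$$g+d^r=Mz^r+e^r,\qquad\|d^r\|_*\le L\|z^r-p\|,\qquad\|e^r\|_*\le2L\|z^r-p\|. \tag{7}$$

We may assume $N\ge2^{25}L^2$, since otherwise the probability bound is trivial.

**Step 1: Separating progress from noise.** Let $V_r=\varphi_{c_r}(v^r)$ and $Q_r=\sum_{q\le r}R(z^q)$, so $V_0=Q_0=0$. Evaluating at the maximiser $z^r$ gives

$$\varphi_{c_r}(v^{r-1}+g)\le V_{r-1}+\langle z^r,g\rangle-\tfrac13R(z^r). \tag{8}$$

By (7), $\|d^r\|_*^2/(2c_r)\le3L^2R(z^r)/N\le R(z^r)/6$, and $\langle z^r,g+d^r\rangle=\langle z^r,e^r\rangle$. Combining (6) with (8) and summing,

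$$V_r\le\sum_{q\le r}\langle z^q,e^q\rangle-\tfrac16Q_r. \tag{9}$$

Let $E^r=\sum_{q\le r}e^q$, and define

$$Z_r=\sum_{q\le r}\langle z^q,e^q\rangle+\varphi_{N/3}(-E^r),\qquad w^r=\sigma_{N/3}(-E^r).$$

The points $w^r$ play the role of the ghost iterates of [12]. We have $NM\bar z=v^N-E^N$ and $c_N=2N/3$. Splitting the maximum and using (9),

$$NG(\bar z)=\varphi_N(v^N-E^N)\le V_N+\varphi_{N/3}(-E^N)\le Z_N-\tfrac16Q_N. \tag{10}$$

**Step 2: A sufficient condition.** Write $a^+=\max(a,0)$. Let $y$ minimise the continuous function $R+G^+$ on $\mathcal Z$, and set

$$\rho=R(y)+G(y)^+,\qquad B_r=N\rho+Q_r.$$

We have $\rho>0$, because $R$ vanishes only at $p$ and $G(p)>0$. The sequence $B_r$ is nondecreasing, and $B_r$ is determined before $d^r$ is drawn.

We claim that

$$Z_N\le B_N/12\quad\Longrightarrow\quad G(\bar z)\le0. \tag{11}$$

By minimality of $y$ and convexity of $R$, we have $N\rho\le Q_N+NG(\bar z)^+$. If $Z_N\le B_N/12$, then (10) gives

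$$NG(\bar z)\le\tfrac1{12}\big(2Q_N+NG(\bar z)^+\big)-\tfrac16Q_N=\tfrac1{12}NG(\bar z)^+.$$

This forces $G(\bar z)\le0$.

**Step 3: Localising the iterates.** By the variational formula for $G$,

$$\langle w,My\rangle\le G(y)^++R(w)\qquad(w\in\mathcal Z). \tag{12}$$

Let $D_r=V_r-\langle y,v^r\rangle+c_rR(y)$, which is nonnegative by (5). Let $Y_r=\sum_{q\le r}\langle z^q-y,e^q\rangle$. Since $v^r=\sum_{q\le r}(Mz^q+e^q)$ and $-\langle y,Mz^q\rangle=\langle z^q,My\rangle$, inequalities (9) and (12) give

$$D_r\le Y_r+Q_r+rG(y)^++c_rR(y).$$

Applying (5) with $c=N/3$, $v=-E^r$ and $w=y$ gives

$$\tfrac N6\|w^r-y\|^2\le Z_r-Y_r+\tfrac N3R(y).$$

Add these two inequalities and use $r\le N$ and $c_r\le2N/3$:

$$D_r+\tfrac N6\|w^r-y\|^2\le Z_r+B_r\qquad(0\le r\le N). \tag{13}$$

Next apply (5) with $c=c_r$, $v=v^{r-1}+g$ and $w=y$, followed by (8):

$$\tfrac N6\|z^r-y\|^2\le D_{r-1}+\langle z^r-y,g\rangle+\tfrac13R(y).$$

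By (12) and the arithmetic-geometric mean inequality,

$$\begin{aligned}\langle z^r-y,g\rangle&=\langle z^r,My\rangle+\langle z^r-y,M(p-y)\rangle\\&\le G(y)^++R(z^r)+\tfrac N{12}\|z^r-y\|^2+\tfrac{3L^2}N\|p-y\|^2.\end{aligned}$$

The last term is at most $6L^2R(y)/N\le R(y)/3$. Using (13), $B_r=B_{r-1}+R(z^r)$ and $\rho\le B_r$, we obtain

$$\tfrac N{12}\|z^r-y\|^2\le D_{r-1}+R(z^r)+\rho\le Z_{r-1}+2B_r. \tag{14}$$

Let $\mathcal E_r$ be the event $Z_{r-1}\le B_{r-1}/12$, and put $b_r=\sqrt{B_r/N}$. On $\mathcal E_r$, inequality (14) gives $\|z^r-y\|\le5b_r$, and (13) gives $\|w^{r-1}-y\|\le3b_r$. Also $\|y-p\|\le\sqrt{2\rho}\le2b_r$. By the triangle inequality and (7),

$$\|z^r-w^{r-1}\|\le8b_r,\qquad\|e^r\|_*\le14Lb_r\qquad\text{on }\mathcal E_r. \tag{15}$$

**Step 4: A normalised martingale.** We normalise as in the classical Hájek–Rényi argument. Define

$$\zeta_r=\mathbf 1_{\mathcal E_r}\,\frac{\langle z^r-w^{r-1},e^r\rangle}{B_r},\qquad H_r=\sum_{q\le r}\zeta_q.$$

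Everything in $\zeta_r$ except $e^r$ is determined before the $r$th draw, so $H_r$ is a martingale. By (15), $|\zeta_r|\le112L/N$. Kolmogorov's maximal inequality gives

$$\Pr\Big[\max_{r\le N}|H_r|>\tfrac1{48}\Big]\le\frac{(48\cdot112)^2L^2}{N}\le\frac{2^{25}L^2}N.$$

Suppose that $\max_r|H_r|\le1/48$. We prove $Z_r\le B_r/12$ by induction, starting from $Z_0=0$. If it holds at all indices below $r$, then $\mathcal E_q$ occurs for every $q\le r$. For these $q$, inequalities (6) and (15) give

$$Z_q-Z_{q-1}\le\langle z^q-w^{q-1},e^q\rangle+\frac{3\|e^q\|_*^2}{2N}\le B_q\zeta_q+\frac{294L^2B_q}{N^2}.$$

Since $B_q$ is positive and nondecreasing, summation by parts yields

$$\sum_{q\le r}B_q\zeta_q=B_rH_r-\sum_{q<r}(B_{q+1}-B_q)H_q\le\frac{B_r}{24}.$$

The remaining terms sum to at most $294L^2B_r/N\le B_r/24$. Hence $Z_r\le B_r/12$, which completes the induction. By (11), $G(\bar z)\le0$. This proves the probability bound.

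**Step 5: Running time.** If $G(p)\le0$, Algorithm 1 stops at its first check. Otherwise trial $j=0,1,\dots$ has length $2^j\lceil L^2\rceil$. For $j\ge27$ it fails with conditional probability at most $1/4$, so it is reached with probability at most $4^{27-j}$.

The expected number of trials is therefore $O(1)$, and their expected total length is $O(1+L^2)$. Each inner iteration costs $O(K)$ operations and each check costs $O(k_1k_2)$. Only a constant number of vectors of length $K$ are stored, since the average can be accumulated as the trial runs. □

## B PROOF OF THEOREM 4

**Step 1: The potential bounds exploitability.** By Lemma 2, whenever $\tau\ge1$,

$$\tau\,\mathrm{Exploit}(\hat\pi^T)=\sum_i\max_{s\in S_i}U_i(s)=\sum_i\max_{s\in\Pi_i}U_i(s)\le\Phi.$$

Every discarded round inserts at least one strategy. Hence $\tau\ge T-K+2$ in (a) and (b), and $\tau=T-k_1+1$ in (c). It remains to bound $\Phi$, which we always evaluate with the rates belonging to the current population sizes.

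**Step 2: Changes in the potential.** A committed round leaves populations and rates unchanged. By (3), it changes $\Phi$ by $G(z)\le0$.

Consider a discarded round. Suppose player $i$ begins it with $j$ strategies and rate $\eta$, and ends it with rate $\eta'$. The scores $U_i$ do not change.

First change the rate. The derivative of $\theta\mapsto\theta\ln\sum_{s\in\Pi_i}e^{U_i(s)/\theta}$ is the entropy of the associated softmax distribution, so it lies in $[0,\ln j]$.

Then insert the newcomer, if there is one. By Lemma 2 its score is at most the largest incumbent score, so the sum of exponentials at most doubles. Player $i$'s term in $\Phi$ therefore rises by at most

$$\Big(\frac1{\eta'}-\frac1\eta\Big)^+\ln j+\mathbf 1[\Pi_i\text{ grows}]\,\frac{\ln2}{\eta'}. \tag{16}$$

**Step 3: The three schedules.**

*(a)* Initially $\Phi=0$. Rates never decrease, so the first term of (16) vanishes. Thus

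$$\Phi\le\ln2\sum_i\sum_{j=2}^{k_i}j^{-1/2}\le2\ln2\,\big(\sqrt{k_1}+\sqrt{k_2}-2\big).$$

If $T\ge4k$, then $\tau\ge T/2$, and the exploitability is at most $8\ln2\,\sqrt k/T\le6\sqrt k/T$.

*(b)* Initially $\Phi=0$. The second terms of (16) total at most

$$\ln2\sum_i\sum_{j=2}^{k_i}\frac{\sqrt K}j\le\ln2\,\sqrt K\ln(k_1k_2).$$

In a round that raises the total size from $K_-$ to $K_+$, each player's first term is at most $(\sqrt{K_+}-\sqrt{K_-})(\ln j)/j$. Since $(\ln j)/j\le1/e$, these terms total at most $(2/e)\sqrt K$. Using $k_1k_2\le K^2/4$ and $\ln2\cdot\ln4>2/e$, we get $\Phi\le2\ln2\,\sqrt K\ln K\le2\sqrt K\ln K$.

*(c)* Initially $\Phi=\ln m$. Rates never decrease and only $\Pi_1$ grows. Thus

$$\Phi\le\ln m+\ln2\sum_{j=2}^{k_1}\frac1j\le\ln(k_1m).$$

**Costs.** Outside Algorithm 1, a round takes $O(k_1k_2)$ operations and $O(K)$ memory. The product $\eta_1\eta_2$ equals $\sqrt{k_1k_2}$ in (a), $k_1k_2/K$ in (b) and $k_1$ in (c). Substituting these values into Theorem 3 gives the stated costs. □

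## C PROOF OF PROPOSITION 7

Let $S_1=\{1,3,\dots,2k-1\}$ and $S_2=\{2,4,\dots,2k\}$, with initial populations $\{1\}$ and $\{2\}$. The player who names the larger number $\ell$ receives $h(\ell)=1-\ell/(4k)$ from the other. The function $h$ is strictly decreasing, with values in $[1/2,1)$.

Consider a mixture whose largest number is $\ell$. A response $\ell'>\ell$ earns exactly $h(\ell')$, so every response above $\ell+1$ is strictly worse than $\ell+1$. By induction, all population members after $t$ rounds are at most $t+2$.

For any profile $\pi$, put $\mu=1-\pi_2(2k)$. The deviations $2k-1$ and $2k$ give

$$\mathrm{Exploit}(\pi)\ge\big[\mu\,h(2k-1)-(1-\mu)h(2k)\big]+h(2k)=\mu\big(h(2k-1)+h(2k)\big)\ge\mu.$$

After $T\le2k-3$ rounds, strategy $2k$ has not been discovered, so $\mu=1$. This proves (i).

Play in round $t$ uses numbers at most $t+1$, so strategy $2k$ has probability zero in each of the first $2k-2$ rounds. The uniform average therefore has $\mu\ge(2k-2)/T$, which proves (ii). □
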